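# Gradual Formation of Random Memory Trees and the Price of Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random tree model describes a remembered narrative by splitting the finished text recursively into $K$ parts. A listener, however, receives one clause at a time, and how such a tree could form was left open. We study this problem for the analytically solved version of the model, requiring the listener's tree to follow the model exactly after every clause. For $K\ge3$, every such listener must reinterpret the past: later clauses force at least order $\log n$ expected revisions of the key points of the first $n$ clauses. For $K=3,4,5$, which includes the value $K=4$ used for human recall, we construct a listener that attains this bound and never reopens a chunk at the recall depth. For $K\ge14$, a positive power of $n$ is unavoidable. We also derive the ensemble, for every $K$, from a competition between candidate boundaries, and show that at $K=4$ this simpler mechanism needs at least order $n^{0.306}$ revisions.

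---

Stories are heard in sequence but remembered as hierarchies of key points [1]. Zhong *et al.* [2] made this idea quantitative. In their model a narrative is cut at random into $K$ parts, each part is cut again, and recall reaches only the upper $D$ levels of the resulting tree. With $K=D=4$, a standard estimate of working memory capacity [3], the model accounts for the length and compression of human recalls. The ensemble has since been compared with the semantic segmentation of texts [4], and its entropy has been calculated [5]. All of these studies generate the tree from the top down, which requires the whole text in advance. Zhong *et al.* suggested that the tree is in fact built gradually during comprehension, and left this process open. Related mathematical work grows random trees by inserting leaves at random places [6], or maintains random search trees under insertions [7–9], with bounded mean cost per insertion even for multiway trees [9]. A bounded cost per clause, however, does not say whether the beginning of a story keeps its interpretation as the rest arrives.

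Here we show that gradual formation is possible, and we determine how much reinterpretation it requires at the branching ratio used for human recall.

A node of the random tree containing $m$ consecutive clauses is divided into $K$ ordered, possibly empty parts. The division is uniform among the $Z_K(m)$ possibilities, where

$$Z_j(m)=\binom{m+j-1}{j-1},$$

and different nodes are divided independently. The root is at level 1. A node that fails to split tries again at the next level. This is the version solved analytically in [2] and called *resplitting* in [5], and all our results concern it. We write $\mu_N$ for the law of the tree on $N$ encoded clauses. A *key point* is the set of clauses of a nonempty node, counted once. We write $T|_n$ for the set of nonempty intersections of the key points of $T$ with the first $n$ clauses. It records how $T$ organizes the opening of the story.

We formalize gradual formation by two properties. The first is that a listener who does not know where the story will end holds a valid tree at every moment. An *encoder* is thus any random sequence $T_1,T_2,\dots$ in which $T_N$ has law $\mu_N$. We place no restriction on its computations or hidden state. The second, which an encoder may or may not have, is that compression is never undone. An encoder is *irreversible at depth $D$* if clauses that share a level-$D$ node continue to share one at all later times.

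A *revision* is the creation or deletion of one key point, as in the Robinson–Foulds distance [10]. The *price of hindsight* is the expected number of revisions that the entire future imposes on the first $n$ clauses:

$$R(n)=\mathbb E\sum_{N\ge n}\#\big(T_N|_n\;\triangle\;T_{N+1}|_n\big).\tag{1}$$

Extending a key point by new clauses is free. Rebuilding the opening from scratch, even once, costs order $n$.

Let $\sigma_K$ be the largest real part of a root $\lambda\ne1$ of

$$(\lambda+1)(\lambda+2)\cdots(\lambda+K-1)=K!.\tag{2}$$

This equation also governs multiway search trees and the corrections to the tree entropy [5,11]. It is known that $\sigma_K>0$ exactly when $K\ge14$, and that $\sigma_K\to1$ as $K\to\infty$ [11]. Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and $D$.

**Theorem 1.** *The following hold for all sufficiently large $n$.*

*(a) For $K=2$, some encoder has $R(n)=0$.*

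*(b) For $K\ge3$, every encoder has $R(n)\ge c\log n$.*

*(c) For $K\in\{3,4,5\}$ and every $D$, some encoder is irreversible at depth $D$, makes at most $C$ expected revisions at each step, and has*

$$R(n)\le C\log n.$$

*(d) For $K\ge14$, every encoder has $R(n)\ge c\,n^{\sigma_K}$.*

The proof occupies Supplementary Information (SI) Secs. A–D. Part (a) is the analogue of the familiar left-to-right construction of a Cartesian tree [7]. The obstacle in (b) is that an unrevised node begins with two children and acquires the others one at a time, whereas large nodes of the ensemble almost always have $K$.

The main result is (c). To make room for a new child, a node must regroup its old contents into fewer subtrees, and these must again be exactly random. Repairing one level disturbs the next, so the repairs can multiply. We find a regrouping in which all of these disturbances die out except one, which is steered toward the present and costs a bounded number of revisions per scale.

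A simpler mechanism shows how the ensemble itself can arise. Each gap between clauses offers candidate boundaries of random strength. The narrative heard so far is cut at its $K-1$ strongest candidates, each part at its own $K-1$ strongest, and so on. This is the priority rule of treaps [7,9]. SI Sec. E specifies candidates, independent and identically distributed across gaps, for which the following holds.

**Theorem 2.**

*(a) For every $K\ge2$, competition is an encoder and is irreversible at every depth. Its upper $D$ levels can be maintained by storing $K^{D-1}-1$ boundaries with their strengths, however long the narrative.*

*(b) Suppose instead that gap $i$ has one candidate, of strength $X_i$ with continuous distribution function $G$. Suppose that the points $(i/N,\,N[1-G(X_i)])$ converge in law to a unit Poisson process on $[0,1]\times[0,\infty)$. Then, for fixed $D$, the fraction of the narrative in each level-$D$ node converges in law to the scaling distribution of [2].*

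*(c) For $K=4$ and large $n$, the encoder in (a) has $R(n)\ge c\,n^\gamma$, where $\gamma\approx0.3069$ is the positive root of $\gamma^3+8\gamma^2+17\gamma=6$.*

The hypothesis of (b) holds for every stationary Gaussian sequence whose correlations satisfy $r(t)\log t\to0$ [12, Chs. 4–5]. Uniform splitting at large scales therefore survives Gaussian strengths with any power-law decay of correlations. Part (c) shows that the logarithm in Theorem 1 is out of reach of this natural rule.

**In summary**, the random tree can be formed one clause at a time, and at $K=4$ the least possible price of hindsight has order $\log n$. A listener can thus reproduce the ensemble at every length while leaving all but a logarithmic number of early key points intact forever. No listener can do so when $K\ge14$. Stable gradual comprehension therefore places an upper limit on the branching ratio of the model.

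We do not locate this limit exactly. The optimal order of $R(n)$ remains open for $K\ge6$, and for $6\le K\le13$ we have only the logarithmic lower bound. The restriction $K\le5$ comes from our contraction estimate, and we do not claim that it is the true threshold. The optimal encoder establishes what is possible; we do not propose it as a neural algorithm. Whether people approach it could be examined by interrupting a story and comparing successive segmentations of its opening.

**References**

[1] W. Kintsch and T. A. van Dijk, Psychol. Rev. **85**, 363 (1978).

[2] W. Zhong, T. Can, A. Georgiou, I. Shnayderman, M. Katkov, and M. Tsodyks, *Random tree model of meaningful memory*, Phys. Rev. Lett. **134**, 237402 (2025); arXiv:2412.01806.

[3] N. Cowan, Curr. Dir. Psychol. Sci. **19**, 51 (2010).

[4] W. Zhong, D. Sivan, T. Can, M. Katkov, and M. Tsodyks, *Semantic chunking and the entropy of natural language*, arXiv:2602.13194.

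[5] D. Sivan, W. Zhong, T. Can, M. Katkov, and M. Tsodyks, *Information theory of random composition trees*, arXiv:2610.24788.

[6] J. Pitman, D. Rizzolo, and M. Winkel, *Regenerative tree growth: structural results and convergence*, arXiv:1207.3551.

[7] J. Vuillemin, Commun. ACM **23**, 229 (1980); R. Seidel and C. R. Aragon, Algorithmica **16**, 464 (1996).

[8] C. Martínez and S. Roura, *Randomized binary search trees*, J. ACM **45**, 288 (1998).

[9] R. Safavi and M. P. Seybold, *B-treaps revised: write efficient randomized block search trees with high load*, arXiv:2303.04722.

[10] D. F. Robinson and L. R. Foulds, Math. Biosci. **53**, 131 (1981).

[11] H.-H. Chern, M. Fuchs, H.-K. Hwang, and R. Neininger, *Dependence and phase changes in random m-ary search trees*, arXiv:1501.05135. Their $\alpha$ equals $1+\sigma_K$.

[12] M. R. Leadbetter, G. Lindgren, and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes* (Springer, 1983).

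[13] R. Bubley and M. Dyer, *Path coupling*, Proc. 38th FOCS, 223 (1997).

---

# Supplementary Information

## A. Continuous trees and forests

Write $k=K-1$. The *continuous tree* on an interval is obtained by cutting it at $k$ independent uniform points and repeating in every piece. Drop $N$ further independent uniform points, read from left to right as clauses. All orders of cuts and clauses within a node are equally likely, so the induced tree has law $\mu_N$ (see also [5]). We let splitting continue indefinitely, which creates no new key points once clauses are isolated.

A *word* $w=(j_1,\dots,j_r)$ is a sequence of positive integers, with weight $|w|=\sum j_i$. We write $1^r$ for $r$ ones. Let $F(w)$ be the law of the following forest: divide $[0,1]$ into blocks with Dirichlet$(j_1,\dots,j_r)$ lengths, and grow an independent continuous tree on each block. Thus $F(j)$ is a single tree for every $j$. With $m$ clauses dropped, $F(1^j)$ gives a uniform division into $j$ possibly empty parts carrying independent trees.

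Standard properties of Dirichlet laws give three rules.

* **Refinement.** $F(w)$ is the mixture of the laws obtained by raising one letter by 1, with $j_i$ chosen with probability $j_i/|w|$.
* **Root deletion.** Deleting the root of the tree on a block with letter $K$ turns $F(u,K,v)$ into $F(u,1^K,v)$.
* **Context.** In $F(u,w,v)$, let $J$ be the union of the blocks of $w$. The joint law of $J$ and the forest outside $J$ depends on $w$ only through $|w|$. Inside $J$ is an independent rescaled copy of $F(w)$.

We use a cost that gives extra weight to the beginning of the narrative. Let $\ell(I)$ be the smallest positive endpoint of an interval $I\subset[0,1]$, and put $\omega(I)=\ell(I)^{-\beta}\ge1$. If the increasing affine map from $[0,1]$ onto $J$ sends $I'$ to $I$, then

$$\omega(I)\le\omega(J)\,\omega(I').\tag{S.1}$$

Indeed, equality holds if $J$ starts at 0, and otherwise $\ell(I)\ge\ell(J)$.

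Let $\theta=\mathbb E B^{-\beta}$ with $B\sim\mathrm{Beta}(1,2K-1)$. For words of weight at most $2K$, any union $J$ of consecutive blocks has $\mathbb E\,\omega(J)\le\theta$, because $\ell(J)$ is at least the length of the first block. Fix $\beta\in(0,1)$ so small that

$$\theta<\frac{21}{20},\qquad \mathbb E\sum_{I\text{ child of }[0,1]}\omega(I)|I|^2<1.\tag{S.2}$$

This is possible because the two left sides tend to $1$ and $2/(K+1)$ as $\beta\to0$.

Fix $\varepsilon\in(0,\frac12]$. The *cost* of a coupling of two forests is $\mathbb E\sum\omega(I)$, summed over intervals of length at least $\varepsilon$ that are nodes of exactly one forest. Let $W(w,w')$ be the infimum of the cost over couplings of $F(w)$ and $F(w')$.

By (S.1) and (S.2), the sum of $\omega(I)|I|^2$ over a whole tree has finite mean. Hence all costs are finite. Gluing couplings gives the triangle inequality for $W$, and mixing them gives convexity. For words of weight at most $2K$, a root deletion costs at most $\theta$, and the context rule gives

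$$W\big((u,w,v),(u,w',v)\big)\le\theta\,W(w,w')\qquad\text{if }|w|=|w'|.\tag{S.3}$$

No constant $C$ below depends on $\varepsilon$.

## B. Regrouping one tree into several

In this section $K\in\{3,4,5\}$. We first show that forests with the same number of trees can be exchanged at bounded cost. As in path coupling [13], we reduce the problem to a few elementary differences and prove that they contract.

**Lemma 1.** *If $w$ and $w'$ have the same number of letters, the same weight at most $2K$, and all letters at most $K$, then $W(w,w')\le C$.*

**Proof:** Write $x\preceq y$ for $x\le y+C$.

*Step 1: a contracting system.* Suppose that finite numbers $a_{ij}\ge0$, $1\le i\le j\le K$, satisfy

$$a_{ii}\preceq0,\qquad a_{iK}\preceq\theta K a_{1i}\ \ (i<K),\qquad a_{ij}\preceq\frac{i\,a_{i+1,j}+j\,a_{i,j+1}}{i+j}\ \ (i<j<K).\tag{S.4}$$

We claim that they are all bounded by a constant. In every case $a_{1K}\preceq0$ and $a_{12}\preceq\frac23a_{13}$. For $K=3$ this already bounds $a_{13}$. For $K=4$,

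$$a_{13}\preceq\tfrac14a_{23}\preceq\tfrac3{20}a_{24}\preceq\tfrac35\theta a_{12}\preceq\tfrac25\theta a_{13}.$$

For $K=5$,

$$\begin{aligned}a_{13}&\preceq\tfrac14a_{23}+\tfrac34a_{14}\preceq\tfrac3{10}a_{24}\preceq\tfrac1{10}a_{34}+\tfrac15a_{25}\\&\preceq\tfrac2{35}a_{35}+\tfrac15a_{25}\preceq\theta\big(\tfrac27a_{13}+a_{12}\big)\preceq\tfrac{20}{21}\theta a_{13}.\end{aligned}$$

By (S.2) and finiteness, $a_{13}$ and $a_{12}$ are bounded. Hence so is $a_{iK}$ for $i\le K-2$. Repeated use of the last inequality in (S.4) bounds every $a_{ij}$ with $j<K$, and the middle inequality then bounds $a_{kK}$.

*Step 2: exchanging letters.* Take $a_{ij}=W((i,j),(j,i))$. Refining both words gives the last inequality in (S.4). For the middle one, delete a root to pass from $(i,K)$ to $(i,1^K)$, move $i$ across the $K$ ones using (S.3), and restore a root to reach $(K,i)$. Step 1 therefore applies. By (S.3), any word as in the lemma can be rearranged at bounded cost.

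*Step 3: transferring weight.* For $1\le i\le j\le k$, put

$$e_{ij}=W\big((i,j+1),(i+1,j)\big).$$

Step 2 gives $e_{ii}\preceq0$. For $i<j<k$, set $m=i+j+1$ and

$$u_0=(i,j+2),\qquad u_1=(i+1,j+1),\qquad u_2=(i+2,j).$$

The word $(i,j+1)$ refines to $u_0,u_1$ with probabilities $(j+1)/m,\ i/m$. The word $(i+1,j)$ refines to $u_1,u_2$ with probabilities $j/m,\ (i+1)/m$. Match the pairs $(u_0,u_1)$, $(u_0,u_2)$, $(u_1,u_2)$ with probabilities $j/m$, $1/m$, $i/m$. The triangle inequality gives

$$e_{ij}\preceq\frac{(i+1)e_{i+1,j}+(j+1)e_{i,j+1}}{i+j+1}.\tag{S.5}$$

For $i<j=k$, first replace $(i,K)$ by $(i,1^K)$ and then refine. With probability $i/m$ the result is $(i+1,1^K)$, which is one root deletion from $u_1$. Otherwise it is a rearrangement of $(2,i,1^k)$. By (S.3), this word is within $\theta e_{1i}$ of $(1,i+1,1^k)$, which is a rearrangement of $(i+1,1^K)$. So $(2,i,1^k)$ can take the place of $u_0$, and (S.5) also holds for $j=k$ if we define $e_{iK}=\theta e_{1i}$.

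The numbers $a_{ij}=ij\,e_{ij}$, with $a_{KK}=0$, now satisfy (S.4) and are bounded. Finally, boundedly many exchanges and unit transfers turn both $w$ and $w'$ into the same sorted word, whose letters differ by at most one. ∎

Changing the number of trees costs more, but the cost can be concentrated at the right end.

**Lemma 2.** *For $2\le j\le k$ there is a coupling of a single tree with $F(1^j)$ of cost at most $C\log(1/\varepsilon)$ with the following property. For every $y\in(0,1)$, the expected number of differing intervals with $|I|\ge\varepsilon$ and $\ell(I)\le y$ is at most*

$$C\Big[y^\beta+\log\frac1{1-y}\Big].\tag{S.6}$$

**Proof:** We first show that

$$W\big((j),(1^k,j)\big)\le C,\qquad W\big((1^j),(1^k,1^j)\big)\le C.\tag{S.7}$$

For the first bound, use $F(j)=F(K)$, delete the root, and refine $j-1$ times. The resulting words have $K$ letters and weight $k+j$, so Lemma 1 applies. For the second, refine $1^j$ a total of $k$ times. By Lemma 1 the resulting words are at bounded distance from $(K,1^{j-1})$, and a root deletion gives $1^{k+j}$.

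Both targets in (S.7) have the same context $1^k$. They differ only inside a final interval $J_1$, where the original problem reappears. Repeating gives intervals $[0,1]=J_0\supset J_1\supset\cdots$, all ending at 1, whose successive length ratios are independent $\mathrm{Beta}(j,k)$ variables. Minus the logarithm of such a ratio stochastically dominates an exponential variable of rate $j$, so

$$\sum_{s\ge1}P(|J_s|\ge t)\le j\log(1/t),\qquad 0<t<1.\tag{S.8}$$

Starting from each of the two forests, form a chain of $r$ couplings. Link $s=0,\dots,r-1$ applies the corresponding coupling in (S.7) inside $J_s$ and changes nothing outside. Join the ends of the two chains by a middle link that agrees outside $J_r$ and uses independent forests inside. Glue all links together. Any interval that differs between the two original forests differs across some link.

For $s\ge1$ we have $\omega(J_s)\le\omega(J_1)$, and $|J_s|/|J_1|$ is independent of $J_1$. Link $s$ therefore costs at most $C\theta P(|J_{s-1}|\ge\varepsilon)$. The middle link obeys the same bound with $s=r$ and a finite, $\varepsilon$-dependent factor in place of $C$. Choose $r$ so large that it costs at most 1. Summing with (S.8) proves the cost bound.

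Since $\mathbf 1\{\ell(I)\le y\}\le y^\beta\omega(I)$, the links with $s=0$ and the middle link contribute at most $Cy^\beta$ to (S.6). Link $s\ge1$ contributes at most $CP(|J_s|\ge1-y)$. Apply (S.8) again. ∎

Near the root we must also preserve irreversibility. When levels have been assigned to the roots, call a coupling *safe* if every level-$D$ node of the old forest lies inside a level-$D$ node of the new one.

**Lemma 3.** *For $l<D$ and $1\le j\le K$, there is a safe coupling of cost at most $C\log(1/\varepsilon)$ from a tree rooted at level $l$ to a forest $F(1^j)$ rooted at level $l+1$.*

**Proof:** Call such a coupling a *split at level $l$*. A *merge at level $l$* is a safe coupling from $F(1,1)$ to $F(2)$ with all roots at level $l$. At level $D$ every coupling of these two laws is safe, so Lemma 2 supplies a merge. We proceed by downward induction on $l$.

Merges at level $l+1$ give splits at level $l$. Delete the root to obtain $F(1^K)$, and then merge a uniformly chosen adjacent pair $K-j$ times. By the refinement rule, each such merge turns $F(1^{i+1})$ into $F(1^i)$.

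Splits at level $l$ give a merge at level $l$. Refinement writes $F(1,1)$ as a mixture of laws $F(a,b)$ with $a+b=K$. Split the two trees into $a$ and $b$ trees. By the context rule the result is $F(1^K)$, rooted at level $l+1$. Add a root.

Gluing preserves safety, and each level multiplies the cost bound by a constant. ∎

## C. The optimal encoder

We append one clause to a tree with $m$ clauses, rooted at level $l$, by a recursion in the spirit of [8]. If $m=0$, return a tree with law $\mu_1$. Otherwise:

1. Draw $j\in\{1,\dots,K\}$ with probability $Z_j(m)/Z_K(m+1)$.
2. Convert the tree into $j$ trees rooted at level $l+1$. For $j=1$, use the tree itself. For $j=K$, use its $K$ subtrees. For $2\le j\le k$, take the coupling of Lemma 3 if $l<D$ and that of Lemma 2 if $l\ge D$, with $\varepsilon=(m+1)^{-5}$ and $m$ clauses dropped independently. Sample the induced discrete forest conditionally on the given discrete tree.
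3. Append the clause recursively to the last of these trees. Make the $j$ trees the first children of the root, followed by $K-j$ empty children.

The encoder obtains $T_{N+1}$ by applying this procedure to $T_N$ with $l=1$.

**Proof of Theorem 1(a,c):**

*Sizes of the calls.* The successive values of $m$ form a Markov chain, which is defined for every $K\ge2$. From $m\ge1$ it moves to a value at most $m/2$ with probability at least $1/3$. Indeed, $P(j=1)\le1/3$, and for $j\ge2$ the first and last parts are exchangeable. So the recursion terminates almost surely, and

$$\mathbb E\,\#\{\text{calls with }a\le m<2a\}\le3\qquad(a\ge1).\tag{S.9}$$

The probability of moving from $m$ to a given $i<m$ is

$$\sum_{j=2}^K\frac{Z_{j-1}(m-i)}{Z_K(m+1)}\le\frac Cm.$$

Let $g_N(m)$ be the expected number of calls of size $m$ in the step $N\to N+1$, and let $g'_N(m)$ count only those with $l<D$. Both are at most 3. For $1\le m<N$,

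$$g_N(m)\le\frac Cm,\qquad g'_N(m)\le\frac C{\sqrt{mN}}.\tag{S.10}$$

For the first bound, sum the probability of entering $m$ over dyadic ranges of larger sizes, using (S.9). For the second, the probability $p_l(m)$ of size $m$ at level $l$ satisfies

$$p_{l+1}(m)\le p_l(m)+\frac CN+C\sum_{m<i<N}\frac{p_l(i)}i,$$

and induction over $l<D$ gives the claim.

*Exactness and irreversibility.* Under $\mu_{m+1}$, the last nonempty child is the $j$th with the probability used in step 1. Given $j$, removing the last clause leaves a uniform division of $m$ clauses into $j$ parts. If the input has law $\mu_m$, step 2 produces exactly this division, with independent subtrees of the correct laws. In particular, the next input has the correct law given its size and the completed part of the output. The procedure therefore generates $\mu_{m+1}$ along the path to its last clause.

Every conversion with $l<D$ is safe, and all later conversions occur inside one level-$D$ node. This gives irreversibility.

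The choices $j=1$ and $j=K$ revise nothing. For $K=2$ there are no others, which proves (a). In general the other choices have total probability at most $1-Z_K(m)/Z_K(m+1)\le k/m$.

*Cost of one conversion.* At step $N\ge n$, a call of size $m$ concerns the last $m$ old clauses. Put $h=m-(N-n)$. The call can affect the restriction to the first $n$ clauses only if $h\ge2$, in which case exactly $h$ of its clauses are among them.

Let $Y$ be the position of the $h$th of the $m$ uniform points. It is independent of the continuous coupling. With $H_m$ the harmonic numbers,

$$\mathbb EY^\beta\le(h/m)^\beta,\qquad \mathbb E\log\frac1{1-Y}=H_m-H_{m-h}.$$

Singletons and the full set of $h$ clauses are present both before and after the conversion. Each revision thus comes from a differing interval that contains at least two, but not all, of these $h$ points. Such an interval has $\ell(I)\le Y$. It also has length at least $\varepsilon$, unless two of the $m$ points are closer than $\varepsilon$. That event has probability at most $m^2\varepsilon$ and causes at most $4m$ revisions, so its contribution is absorbed below.

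Lemmas 2 and 3 now bound the expected number of revisions by

$$\rho(m,h)=C\big[(h/m)^\beta+H_m-H_{m-h}\big]\quad\text{if }l\ge D,$$

$$\rho'(m,h)=C(h/m)^\beta\log(m+1)\quad\text{if }l<D.$$

*Summation.* With $N=m+n-h$,

$$R(n)\le\sum_{h=2}^n\sum_{m\ge h}\frac km\Big[g_N(m)\rho(m,h)+g'_N(m)\rho'(m,h)\Big].\tag{S.11}$$

We have $\sum_{m\ge h}\rho(m,h)/m\le C$. To see this, use $H_m-H_{m-h}\le2h/m$ for $m\ge2h$, and

$$\sum_{h\le m<2h}(H_m-H_{m-h})\le\sum_{0\le i<h}(H_{2h}-H_i)\le2h.$$

If $h<n$, then $m<N$ and $g_N(m)\le C/h$. The first term in (S.11) therefore sums to at most $C+C\sum_{h<n}1/h\le C\log n$.

In the second term, $h=n$ contributes at most

$$C\sum_{m\ge n}(n/m)^\beta\,\frac{\log(m+1)}m\le C\log n.$$

By (S.10) and $N\ge n$, the values $h<n$ contribute at most

$$\frac C{\sqrt n}\sum_{h<n}\sum_{m\ge h}\frac{\log(m+1)}{m^{3/2}}\le C\log n.$$

Finally, the revisions of a single step are counted by taking $n=N$ and $h=m$. Their mean is at most $C\sum_m g_N(m)\log(m+1)/m\le C$. ∎

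## D. Lower bounds for arbitrary encoders

By the triangle inequality, every encoder satisfies

$$R(n)\ge\mathbb E\,\#\big(T_n|_n\;\triangle\;T_N|_n\big)\qquad\text{for all }N\ge n.\tag{S.12}$$

It suffices to find a statistic that changes little under one revision but has different means on these two families.

**Proof of Theorem 1(b):** Let $b$ count the key points that contain clause $n$ and have exactly two maximal proper key points inside them. Deleting a key point affects only its own contribution and that of its parent. Passing through the intersection of two families shows that $b$ differs between them by at most twice the size of their symmetric difference.

A node with $m+1$ clauses has exactly two nonempty children with probability $\binom K2m/Z_K(m+1)$. For $K\ge3$ this is at most $C/m$. Along the path to the last clause, the values of $m$ follow the chain of Sec. C. Hence (S.9) gives $\mathbb E\,b(T_n|_n)\le C$.

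Now take a continuous tree, an independent uniform point $x$, and $n$ independent uniform clauses in $[0,x]$. The identity

$$\sum_{N\ge n}\frac n{N(N+1)}\cdot(N+1)\binom Nn x^n(1-x)^{N-n}=1$$

represents $x$ as the $(n+1)$th smallest of $N+1$ uniform points, where $N$ has probabilities $n/[N(N+1)]$. The law of the family induced on the $n$ clauses is therefore a mixture of the laws of $T_{N+1}|_n$.

Follow the nodes $I_1\supset I_2\supset\cdots$ containing $x$. Given $I_l$, the point $x$ is uniform in it. With a fixed positive probability, $x$ lies in the second child, and both the first child and the part of the second to the left of $x$ have length at least $|I_l|/4$. If also $|I_l|\ge8/n$, both pieces contain a clause with probability at least $1-2e^{-2}$. In that case $I_l$ contributes to $b$, and different levels contribute different key points.

Since $\mathbb E\log(1/|I_l|)\le Cl$, Markov's inequality gives $P(|I_l|\ge8/n)\ge1/2$ for $l\le c\log n$. So the mixture has $\mathbb E\,b\ge c\log n$, and the same holds for some $T_N|_n$. Equation (S.12) completes the proof. ∎

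**Proof of Theorem 1(d):** Put $Q(z)=\prod_{j=1}^k(z+j)$. The $k$ roots of $Q(z)=K!$ are simple, because the zeros of $Q'$ lie in $(-k,-1)$, where $|Q|<K!$. Comparing moduli shows that every root other than 1 has real part less than 1.

The children of $[0,1]$ satisfy $\mathbb E\sum|I|^z=K!/Q(z)$. Summing over all generations below the root gives, for real $z>1$,

$$\mathbb E\sum_I|I|^z=\frac{K!}{Q(z)-K!}=\sum_\lambda\frac{c_\lambda}{z-\lambda},\qquad c_\lambda=\frac{K!}{Q'(\lambda)}\ne0.$$

The lengths of these nodes thus have intensity $\sum_\lambda c_\lambda s^{-\lambda-1}ds$ on $(0,1)$.

Let $V_m$ count key points with exactly $m$ clauses. For $m\ge2$, each corresponds to exactly one node at which its clauses separate. Integrating the binomial probability of containing $m$ clauses gives, for $2\le m<N$,

$$\mathbb EV_m(T_N)=\Big(1-\frac K{Z_K(m)}\Big)\sum_\lambda c_\lambda\frac{\Gamma(m-\lambda)}{m!}\,\frac{\Gamma(N+1)}{\Gamma(N+1-\lambda)}.$$

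For $m=2,\dots,K$, the polynomials $\Gamma(m-z)/\Gamma(2-z)$ have degrees $0,\dots,k-1$. Their values at the $k$ roots form an invertible matrix. Choose a root $\lambda\ne1$ with real part $\sigma_K$. There is then a fixed complex linear combination $\Phi$ of $V_2,\dots,V_K$ such that

$$\mathbb E\Phi(T_N)=\frac{\Gamma(N+1)}{\Gamma(N+1-\lambda)}\sim N^\lambda\qquad(N>K).$$

One revision changes $\Phi$ by at most $C$. Only boundedly many key points of size at most $K$ cross the midpoint of $T_{2n}$, and $\mu_{2n}$ is invariant under reversing the narrative. Hence

$$\mathbb E\Phi(T_{2n})=2\,\mathbb E\Phi(T_{2n}|_n)+O(1).$$

By (S.12),

$$C\big(R(n)+1\big)\ge\big|\mathbb E\Phi(T_{2n})-2\,\mathbb E\Phi(T_n)\big|\sim|2^\lambda-2|\,n^{\sigma_K}.$$

The coefficient is nonzero because $|2^\lambda|<2$, and $\sigma_K>0$ for $K\ge14$. ∎

## E. Formation by competition

A narrative of $N$ clauses has $N+1$ gaps, including its two ends. Each gap generates candidates independently, using an auxiliary clock. It starts as one *slot*. Every slot waits an exponential time of rate 1 and then receives a *bar*, which divides it into two new slots. The bars are the candidates, and those born earlier are stronger. Bars and clauses are linearly ordered. Every node is cut at the $k$ strongest bars strictly inside it. A new clause brings one new gap.

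**Proof of Theorem 2(a):** When its parent's last bar is born, a node with $m$ clauses contains $m+1$ slots and no bars. By lack of memory, each subsequent bar falls in a uniformly chosen slot of that node. Its first $k$ bars thus give a uniform arrangement of $m$ stars and $k$ bars, independently of its siblings. The tree has law $\mu_N$.

Let $S_l^N$ be the set of bars used to cut levels $1,\dots,l$ of $T_N$, with $S_0^N$ empty. We claim that an old bar outside $S_l^N$ is also outside $S_l^{N+1}$. Take such a bar and assume the claim for $l-1$. Its level-$l$ node in $T_N$ contains no member of $S_{l-1}^{N+1}$, so it lies inside a level-$l$ node of $T_{N+1}$. The smaller node contains $k$ stronger bars, and hence so does the larger. This proves the claim, and with it irreversibility at every depth.

Thus $S_{D-1}^{N+1}$ is contained in the union of $S_{D-1}^N$ and the new gap. Applying the rule to this union selects the same bars on these levels, since every winner is still present. Finally, $\#S_{D-1}^N=K^{D-1}-1$. ∎

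**Proof of Theorem 2(b):** Apply the rule to the limiting Poisson process, with lower points stronger. The $k$ lowest points in a strip have independent uniform horizontal positions. Above the last of them, the resulting substrips contain independent Poisson processes. The rule therefore produces the continuous tree.

Its upper $D$ levels are almost surely determined by finitely many points with distinct coordinates. They are therefore an almost surely continuous function of the point configuration, and the continuous mapping theorem applies. A level-$D$ length in the limit is a product of $D-1$ independent $\mathrm{Beta}(1,k)$ variables, which is the scaling distribution of [2]. ∎

**Proof of Theorem 2(c):** Let $K=4$. Consider an interval with a sequence of independent uniform cuts, listed by decreasing strength, and two hierarchies that both use these cuts by the competition rule. Call the interval a *mismatch* if it is a node of one hierarchy, $A$, while the two sides of its first cut are nodes of the other, $B$.

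The first three cuts give four cells, which are the children of the interval in $A$. Independently of their lengths, the first cut is the middle one with probability $1/3$. In that case both sides are mismatches, with $A$ and $B$ exchanged, and each has relative length $\mathrm{Beta}(2,2)$.

Otherwise, a node of $B$ consists of three cells and has relative length $\mathrm{Beta}(3,1)$. Its next cut completes its division. The cell receiving that cut is a mismatch and occupies an independent $\mathrm{Beta}(2,2)$ fraction of the node.

Given its length, each new mismatch again carries independent uniform cuts. The relative lengths of the new mismatches satisfy

$$\mathbb E\sum|I|^z=\frac23\cdot\frac6{(z+2)(z+3)}\Big(1+\frac3{z+3}\Big)=\frac{4(z+6)}{(z+2)(z+3)^2}.$$

This equals 1 at $z=\gamma$. Weighting by $|I|^\gamma$ turns $\log(1/|I|)$ into a random walk whose positive steps have a density and a finite mean. By Blackwell's renewal theorem, the expected number of descendant mismatches with length in $[1/m,2/m]$ is at least $c\,m^\gamma$ for large $m$.

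Drop $m$ clauses. For each such mismatch, with probability at least $c$ the first cut is the middle one and all four cells contain a clause. The clauses of the two left cells then form a key point of $B$ but not of $A$. This key point determines the mismatch, which is the smallest node of $A$ containing it. The two hierarchies therefore differ by at least $c\,m^\gamma$ key points in expectation.

Now let $n\le N\le2n$. With probability

$$\frac{N+1}{(N+3)(N+4)}\ge\frac cn,$$

the third root bar of $T_{N+1}$ is the first to fall in the new gap. It displaces the weakest root bar of $T_N$. This event depends only on birth times, so it is independent of the arrangement of the old bars.

With probability at least $c$, the displaced bar is the leftmost old root bar and the first two old children together contain $m\in[n/2,n]$ clauses. Their union is then a node of $T_{N+1}$. Its clauses and successive bars are ordered like independent uniform points, so it is a mismatch between $T_N$ and $T_{N+1}$ lying within the first $n$ clauses. Each $N\in[n,2n]$ thus contributes at least $c\,n^{\gamma-1}$ to (1), and $R(n)\ge c\,n^\gamma$. ∎
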